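# Goodness-of-fit testing in high-dimensional logistic regression: exact validity without sparsity and a sharp phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the fit of a logistic regression model can be tested if nothing is assumed about the design or the coefficients. We construct a polynomial-time test whose level is guaranteed in finite samples, for every design matrix and every coefficient vector. It can be combined with any machine learning method, needs no auxiliary sample, and remains valid under random effects with an arbitrary distribution. When $p/n\to\kappa$ and all but finitely many covariates are Gaussian, we show that testability has a sharp phase transition at the Candès–Sur threshold for existence of the maximum likelihood estimator. Below the threshold, every local departure of larger order than $n^{-1/2}$ can be detected with power tending to one. Above it, no test that is valid conditionally on the design has asymptotic power exceeding its level.

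## 1 Introduction

Logistic regression is often fitted with a number of covariates $p$ comparable to the sample size $n$, where classical diagnostics lose their justification. Janková, Shah, Bühlmann and Samworth (2020) addressed this with generalized residual prediction (GRP) tests, which use a flexible learner to look for signal in the residuals of a Lasso fit. Their type I error guarantee is asymptotic. It requires an auxiliary sample and a coefficient vector with $s=o(\sqrt n/\log p)$ non-zero entries. They ask whether the sparsity condition can be weakened and whether sample splitting can be avoided, particularly with mixed models in mind.

A more basic question lies behind these. If a test is valid only for sparse coefficients, a rejection may mean merely that the coefficients are not sparse. In the Gaussian linear model this ambiguity can be avoided whenever $p<n-1$, since the $F$-test for an added term is exact for all designs and coefficients. We ask how far this is possible in logistic regression.

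Let $X\in\mathbb R^{n\times p}$ have rows $x_i^T$ and column space $V$. Given $X$, let $Y_1,\dots,Y_n\in\{-1,1\}$ be independent with
$$
\mathbb P_\theta(Y_i=y)=\mu(y\theta_i),\qquad \mu(t):=1/(1+e^{-t}),
$$
where $\theta\in\mathbb R^n$ is the vector of log-odds. The logistic model is the hypothesis $\theta\in V$. A test $\phi(X,Y)\in[0,1]$ has *conditional level* $\alpha\in(0,1)$ if
$$
\mathbb E_h\,\phi(X,Y)\le\alpha\qquad\text{for every }X\text{ and every }h\in V. \tag{1}
$$
The GRP guarantee is also conditional on the design, but (1) is non-asymptotic and covers the whole model.

### 1.1 Overview of our contributions

A GRP statistic correlates the residuals with a direction that is nearly orthogonal to the design. This controls the first-order effect of estimation error, and sparsity is used to make the remaining bias small. We instead choose a direction that is exactly orthogonal to the design and *has the same signs as the responses*. After a leave-one-out correction, the bias then has a known sign. However poor the fit, it can only make the test conservative.

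This leads to three results.

1. The test has conditional level $\alpha$ for every $n$, $p$, design and learner, also in mixed models (Theorem 1).
2. For every design, its power is controlled by a one-sided distance from $\theta$ to the null. Prediction error enters only through its square (Theorem 2).
3. In the proportional regime, local alternatives are detectable at the parametric rate below the threshold for existence of the maximum likelihood estimator (MLE), and nothing is detectable above it (Theorem 3).

Thus conditional validity requires a structural assumption such as sparsity only beyond the MLE threshold. Below it, such assumptions are needed only to learn the alternative.

### 1.2 Related literature

**High dimensions.** GRP tests build on Shah and Bühlmann (2018), who treat the linear model. Recent specification tests include those of Tan, Tang and Zhu (2026), for sparse models, and Escanciano (2026), based on orthogonalization and cross-fitting. These are asymptotic and need accurate nuisance estimates under the null. Sur and Candès (2019) calibrate tests of coefficients without sparsity when $p/n\to\kappa$, but their guarantees average over a Gaussian design.

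Existence of the MLE is governed by linear separation (Albert and Anderson, 1984). Its phase transition is due to Cover (1965) for pure noise and to Candès and Sur (2020) for logistic responses. We borrow from the latter the use of the kinematic formula of Amelunxen et al. (2014). Our contribution is to show that the same curve is the boundary of testability.

**Finite samples.** Exact conditional inference (Cox, 1958) degenerates for continuous covariates, because $X^TY$ then determines $Y$. Approximate co-sufficient sampling (Barber and Janson, 2022) avoids this, with a level error that depends on estimation accuracy. Universal inference (Wasserman, Ramdas and Balakrishnan, 2020) and the likelihood-ratio bounds of Chardon, Pathak and Zhivotovskiy (2026) do give tests satisfying (1). They pay a term of order at least $p$ on the log-likelihood scale, so their guarantees begin at departures of size $\sqrt{p/n}$. We know of no earlier test satisfying (1) with power against local alternatives for continuous designs with $p\asymp n$.

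Several ingredients have precedents. Identity (2) below is a discrete Stein identity in the spirit of Hudson (1978). Averaging over subsets is a standard decoupling device, and Soloff, Barber and Willett (2024) show that it stabilizes arbitrary algorithms. Zhu and Duchi (2026) use leave-one-out certificates for finite-sample tests of a mean. The quadratic statistic in Section 5.3 is of the type used for signal detection by Ingster, Tsybakov and Verzelen (2010).

### 1.3 Organization and notation

Section 2 presents the method and Section 3 its guarantees. Section 4 discusses limitations. Proofs are in Section 5 and auxiliary lemmas in the Appendix.

We write $t_+=\max(t,0)$ and $\psi(t):=e^t-1-t\ge0$. The vector $Y^{(i)}$ is $Y$ with its $i$th entry flipped. For fixed $\rho\in(0,1/2]$, the random set $J\subseteq\{1,\dots,n\}$ contains each index independently with probability $1-\rho$, independently of the data. The symbols $\mathbb E_J$ and $\mathbb P_J$ refer to $J$ alone. Constants $C$ may change from line to line, and $a_n\ll b_n$ means $a_n/b_n\to0$.

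## 2 Methodology: sign-matched residual prediction

### 2.1 Goodness-of-fit testing

Since $\mu(-t)=e^{-t}\mu(t)$, every function $F$ satisfies
$$
\mathbb E_\theta F(Y^{(i)})=\mathbb E_\theta\{F(Y)e^{-Y_i\theta_i}\}. \tag{2}
$$
Let $t_i$ be a prediction of $\theta_i$ that does not use $Y_i$. Let $w_i(Y)\ge0$ be weights and put $u_i=w_i(Y)Y_i$. By (2),
$$
\mathbb E_\theta\sum_i\big\{w_i(Y)(1+Y_it_i)-w_i(Y^{(i)})e^{-Y_it_i}\big\}
=\mathbb E_\theta\,\theta^Tu-\mathbb E_\theta\sum_iw_i(Y)\,\psi\big(Y_i(t_i-\theta_i)\big).
$$
If $X^Tu=0$ and $\theta\in V$, the right-hand side is non-positive whatever the predictions are. Under an alternative it is large when $u$ is aligned with $\theta$ and the predictions are good. Non-zero weights with $X^Tu=0$ exist exactly when the data are not completely separated, which is why the MLE threshold will appear.

This controls only the mean. To control fluctuations for arbitrary learners, we average over random subsets.

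We allow any convex null set $\mathcal H\subseteq\mathbb R^n$ containing $0$, and write $\sigma(u):=\sup_{h\in\mathcal H}h^Tu$. For the default choice $\mathcal H=V$, we have $\sigma(u)=0$ if $X^Tu=0$ and $\sigma(u)=\infty$ otherwise.

The user supplies two learners. From $X$ and the responses indexed by a set $J$, they return a prediction $\hat\theta^J$ of the log-odds and a direction $\hat g^J$ of suspected misfit, both clipped to $[-L,L]^n$. The direction may be fixed, such as an interaction term, or produced by a random forest. Any random seeds are held fixed.

---

**Algorithm 1.**

**Input:** $(X,Y)$; $\mathcal H$; the two learners; $L>0$; $\rho$; an integer $M\ge n$.

1. **Weights.** For a set $J$ and responses $y$, let $w^J(y)$ maximize
$$
u^T\hat g^J(y)-\sigma(u),\qquad u_i=w_iy_i, \tag{3}
$$
over $w\in[0,1]^n$ vanishing outside $J$. Break ties by a fixed rule depending on $y$ only through $y_J$. Write $u^J(y)$ for the resulting $u$.

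2. **Flip correction.** Define
$$
S_J:=\sum_{i\in J}\Big\{w_i^J(Y)\big(1+Y_i\hat\theta_i^{J\setminus i}\big)-w_i^J(Y^{(i)})\,e^{-Y_i\hat\theta_i^{J\setminus i}}\Big\}-\sigma\big(u^J(Y)\big).
$$

3. **Averaging.** Draw independent copies $J_1,\dots,J_M$ of $J$ and set $T:=M^{-1}\sum_{\ell}S_{J_\ell}$.

**Output:** $p_{\rm value}:=\exp\{-T_+^2/(2\nu)\}$, where $\nu:=4e^Ln/\rho+4e^{2L}n^2/M$.

---

For $\mathcal H=V$, problem (3) is a linear programme. With $M=n$ the algorithm uses $O(n^2)$ linear programmes and calls to the learners. Every observation is used both for learning and for testing. As $M\to\infty$, $T$ converges to the non-randomized statistic $\bar S:=\mathbb E_JS_J$.

### 2.2 Group testing, mixed models and constrained coefficients

Other problems are handled by changing $\mathcal H$.

- To test that the coefficients in a group vanish, take the span of the remaining columns.
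- For a mixed model with log-odds $X\beta+Zb$ and random $b$, take the column space of $(X,Z)$.
- When $p>n$, one can take $\mathcal H=\{X\beta:\|\beta\|_1\le B\}$, for which $\sigma(u)=B\|X^Tu\|_\infty$.

## 3 Theoretical guarantees

### 3.1 Size of the test

**Theorem 1.** *For every $n$, every design, every pair of learners and every $h\in\mathcal H$, Algorithm 1 satisfies*
$$
\mathbb P_h(p_{\rm value}\le\alpha)\le\alpha\qquad\text{for all }\alpha\in(0,1).
$$
*The same holds when $h$ is drawn from an arbitrary distribution on $\mathcal H$.*

The true log-odds need not be bounded by $L$. The last sentence of the theorem covers mixed models, whose random effects may be non-Gaussian, mutually dependent, and dependent on the design.

### 3.2 Power analysis

For $g\in\mathbb R^n$, define the one-sided distance
$$
D_J(g):=\inf_{h\in\mathcal H}\sum_{i\in J}\{Y_i(g_i-h_i)\}_+.
$$
An observation contributes only if its response is more likely under $g$ than under $h$. Define also the signal and the leave-one-out prediction error,
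$$
\Delta:=\mathbb E_J\{\theta^Tu^J-\sigma(u^J)\},\qquad
\mathcal E:=\mathbb E_J\sum_{i\in J}\big(\hat\theta_i^{J\setminus i}-\theta_i\big)^2.
$$

**Theorem 2.** *Let the design be arbitrary and let $\|\theta\|_\infty\le L$. There is a constant $C$, depending only on $L$, such that for all $t>0$,*
$$
\mathbb P_\theta\big(T\le\Delta-C\mathcal E-t\sqrt{n/\rho}\big)\le C/t^2. \tag{4}
$$
*Moreover, for every $g\in\mathbb R^n$,*
$$
g^Tu^J-\sigma(u^J)\ge D_J(g)-\|\hat g^J-g\|_1. \tag{5}
$$

Since $\nu=O(n)$, the power tends to one once $\Delta$ dominates $\sqrt n+\mathcal E$. If $\mathcal H=V$ and $\theta=X\beta_0+\epsilon g$ with $\epsilon>0$, then (5) gives
$$
\Delta\ge\epsilon\,\mathbb E_J\{D_J(g)-\|\hat g^J-g\|_1\}. \tag{6}
$$

The following consequence allows $p\gg n$ and needs no compatibility condition.

**Corollary 1.** *Let $\mathcal H=\{X\beta:\|\beta\|_1\le B\}$ and $\max_{i,j}|X_{ij}|\le1$. Let $\theta=X\beta_0+g$ with $\|\beta_0\|_1\le B$ and $\|\theta\|_\infty,\|g\|_\infty\le L$, and take $\hat g^J=g/2$. Put $d_n:=\inf_{\|\beta\|_1\le2B}\|g-X\beta\|_1$. If $d_n\gg\sqrt n+B\sqrt{n\log(2p)}$ and $\mathcal E=o_P(d_n)$, the power tends to one.*

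### 3.3 The phase transition

We now take $\mathcal H=V$ and evaluate power over a random design. Validity is still required in the sense of (1).

**Condition 1.**

(i) The rows are independent, with $x_i=A(z_i^T,\gamma_i^T)^T$ for an invertible $p\times p$ matrix $A$. Here $z_i\in\mathbb R^k$ has a fixed distribution and $\gamma_i\sim\mathcal N(0,I_{p-k})$ is independent of $z_i$.

(ii) The log-odds are $\theta_i=z_i^Tb+\epsilon_ng(z_i)$ for fixed $b$ and $g$, where $0<\epsilon_n\to\epsilon\in[0,\infty)$. The coordinates of $z_i$, together with $g(z_i)$, are square integrable and linearly independent in $L^2$.

(iii) $p/n\to\kappa\in(0,\infty)$.

This includes Gaussian designs with any non-singular covariance, with or without an intercept, when the log-odds depend on finitely many linear combinations of the covariates. Since $A$ is arbitrary, the linear part need not be sparse. We also write $g$ for the vector with entries $g(z_i)$.

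Let $z$ be distributed as $z_1$, let $Y$ given $z$ have log-odds $z^Tb+\epsilon g(z)$, and let $G\sim\mathcal N(0,1)$ be independent of both. Define
$$
\Psi(a,t):=\mathbb E\big[G-Y\{z^Ta-tg(z)\}\big]_+^2,\qquad
\kappa_{\rm MLE}:=\min_a\Psi(a,0),\qquad
\kappa_g:=\min_{a,\ t\ge0}\Psi(a,t).
$$
Then $0<\kappa_g\le\kappa_{\rm MLE}\le1/2$. For Gaussian covariates and $\epsilon=0$, $\kappa_{\rm MLE}$ is the threshold of Candès and Sur (2020).

**Theorem 3.** *Assume Condition 1 and $\sqrt n\,\epsilon_n\to\infty$.*

*(a) If $\kappa>\kappa_{\rm MLE}$, every sequence of tests of conditional level $\alpha$ has power at most $\alpha+o(1)$.*

*(b) If $\kappa<\kappa_{\rm MLE}$ and $\epsilon_n\to0$, there are tests of conditional level $\alpha$ with power tending to one.*

*(c) If $\kappa<\kappa_g$, such tests exist whether or not $\epsilon_n\to0$. If in addition $z$ and $g$ are bounded, there are $c_0,\rho_0>0$ for which Algorithm 1 has power tending to one whenever $\rho\le\rho_0$, $L\ge\|\theta\|_\infty$,*
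$$
\mathcal E=o_P(n\epsilon_n)\qquad\text{and}\qquad\mathbb P\big(\mathbb E_J\|\hat g^J-g\|_1\le c_0n/2\big)\to1.
$$

Parts (a) and (b) locate the transition for every direction $g$. The rate is optimal: the Kullback–Leibler divergence between $\mathbb P_h$ and $\mathbb P_\theta$ is at most $\|\theta-h\|_2^2/8$, so power stays bounded away from one if $\sqrt n\,\epsilon_n$ is bounded.

In part (c), the direction needs only constant accuracy. Suppose the predictor attains the usual sparse rate $\mathcal E=O_P(s\log p+n\epsilon_n^2)$. Then Algorithm 1 detects local alternatives with
$$
\epsilon_n\gg n^{-1/2}+\frac{s\log p}{n}.
$$
The condition $s=o(\sqrt n/\log p)$, which GRP tests need for validity, is therefore used here only to obtain root-$n$ power.

The two thresholds often coincide.

**Proposition 1.** *We have $\kappa_g=\kappa_{\rm MLE}$ if $z$ and $-z$ have the same distribution and $g$ is even. If $\epsilon=0$, then for any $z$ and $g$ the equality holds for at least one of $g$ and $-g$.*

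The first case covers quadratic effects and pairwise interactions of any size in centred Gaussian designs without an intercept. These are the alternatives in the synthetic experiments of Janková et al. (2020).

## 4 Discussion

The logistic model can be tested at the parametric rate, with finite-sample validity over the entire model, up to the point where the data become separable. Several questions remain.

The test in Theorem 3(b) is built for a given direction $g$. For bounded $z$ and $g$, its proof needs the linear part only through tuning constants and a pilot estimate. We have shown that Algorithm 1 itself reaches $\kappa_g$, but not that it always reaches $\kappa_{\rm MLE}$. Fixed alternatives with $\kappa_g\le\kappa<\kappa_{\rm MLE}$ are not settled. Nor do we claim local power when the linear part is too dense to be estimated.

The constants in $\nu$ are conservative, and we report no numerical experiments. A data-dependent variance bound would be valuable in practice. Finally, Theorem 3(a) concerns conditional validity. It does not exclude tests that rely on a model for the covariates.

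## 5 Proofs

### 5.1 Proofs for Section 3.1

The first lemma concerns a single observation. Its bounds are uniform in the true log-odds.

**Lemma 1.** *Let $\mathbb P(Y=y)=\mu(yh)$ for $y=\pm1$, where $h\in\mathbb R$. Let $|t|\le L$ and $w:\{-1,1\}\to[0,1]$, and put*
$$
\chi(y):=w(y)\{1+y(t-h)\}-w(-y)e^{-yt}.
$$
*Then:*

*(i) $\mathbb E\chi(Y)=-\mathbb E\{w(Y)\psi(Y(t-h))\}$;*

*(ii) $\operatorname{Var}\chi(Y)\le C$, where $C$ depends only on $L$;*

*(iii) $\mathbb Ee^{\eta\chi(Y)}\le\exp(2e^L\eta^2)$ for $0\le\eta<1$.*

*Proof.* By (2), $\mathbb E\{w(-Y)e^{-Yt}\}=\mathbb E\{w(Y)e^{Y(t-h)}\}$, which gives (i). For (ii),
$$
\operatorname{Var}\chi(Y)=\mu(h)\mu(-h)\{\chi(1)-\chi(-1)\}^2\le4e^{-|h|}(1+L+|h|+e^L)^2,
$$
and this is bounded in $h$.

For (iii), put $\omega=\eta w$ and $q(y)=\mu(yt)$, and define
$$
\tilde q(y):=q(y)\{1-\omega(y)\}+q(-y)\omega(-y)>0,
$$
$$
f(y):=\log q(y)-\{1-\omega(y)\}\log\tilde q(y)-\omega(y)\log\tilde q(-y).
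$$
Let $r(y)=\mu(yh)/\tilde q(y)$. We have $\mu(yh)e^{-\omega(y)yh}=\mu(yh)^{1-\omega(y)}\mu(-yh)^{\omega(y)}$. Hence, by the weighted arithmetic–geometric mean inequality,
$$
\begin{aligned}
\mathbb Ee^{f(Y)-\omega(Y)Yh}&=\sum_yq(y)\,r(y)^{1-\omega(y)}r(-y)^{\omega(y)}\\
&\le\sum_yq(y)\big[\{1-\omega(y)\}r(y)+\omega(y)r(-y)\big]=\sum_y\tilde q(y)r(y)=1.
\end{aligned}
$$

Write $\tilde q(y)=q(y)\{1+\delta(y)\}$, where $\delta(y)=-\omega(y)+\omega(-y)e^{-yt}$. Using $\log(1+x)\le x$,
$$
f(y)\ge\omega(y)yt-\delta(y)+\omega(y)\{\delta(y)-\delta(-y)\}.
$$
Since $\delta(y)\ge-\omega(y)$ and $\delta(-y)\le\omega(y)e^{yt}$, the last term is at least $-2e^L\eta^2$. Therefore $f(y)-\omega(y)yh\ge\eta\chi(y)-2e^L\eta^2$, and (iii) follows. ∎

**Lemma 2.** *For each set $J$ and each $i\in J$, let $F(J,i)$ be a function of $Y_J$. Put $\bar F:=\mathbb E_J\sum_{i\in J}F(J,i)$ and $\tau:=\rho/(1-\rho)$.*

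*(i) If $\mathbb E(e^{\eta F(J,i)}\mid Y_{J\setminus i})\le e^a$ for all $J,i$, then $\mathbb Ee^{\eta\tau\bar F}\le e^{a\rho n}$.*

*(ii) If each $F(J,i)$ has, given $Y_{J\setminus i}$, non-positive mean and variance at most $a$, then $\mathbb E\bar F_+^2\le an/\rho$.*

*Proof.* The event $\{i\in J\}$ is independent of $J\setminus i$, so
$$
\tau\bar F=\mathbb E_J\sum_{i\notin J}F(J\cup i,i).
$$
For fixed $J$, and given $Y_J$, the summands on the right are independent, because the $i$th depends only on $Y_i$.

For (i), write $\eta\tau\bar F-a\rho n=\mathbb E_J\sum_{i\notin J}\{\eta F(J\cup i,i)-a\}$ and apply Jensen's inequality to the exponential. For (ii), Jensen's inequality for $x\mapsto x_+^2$ gives $\tau^2\mathbb E\bar F_+^2\le a\,\mathbb E_J|J^c|=a\rho n$. Finally, $\tau\ge\rho$. ∎

*Proof of Theorem 1.* For $h\in\mathbb R^n$ and $i\in J$, let
$$
\chi_h(J,i):=w_i^J(Y)\big\{1+Y_i(\hat\theta_i^{J\setminus i}-h_i)\big\}-w_i^J(Y^{(i)})\,e^{-Y_i\hat\theta_i^{J\setminus i}}.
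$$
Under $\mathbb P_h$ and given $Y_{J\setminus i}$, this has the form treated in Lemma 1. Also,
$$
S_J=\sum_{i\in J}\chi_h(J,i)+h^Tu^J-\sigma(u^J). \tag{7}
$$
If $h\in\mathcal H$, then $h^Tu^J\le\sigma(u^J)$. Lemmas 1(iii) and 2(i), with $\eta=\lambda/\tau$, therefore give
$$
\mathbb E_he^{\lambda\bar S}\le\exp(2e^Ln\lambda^2/\rho),\qquad0\le\lambda<\tau.
$$

Since $0\in\mathcal H$ and $w=0$ is feasible in (3), we have $0\le\sigma(u^J)\le nL$. Hence $S_J\in[-n(2L+e^L),\,n(1+L)]$, an interval of length at most $4e^Ln$. Hoeffding's lemma yields
$$
\mathbb E\big(e^{\lambda(T-\bar S)}\mid Y\big)\le\exp(2e^{2L}n^2\lambda^2/M).
$$
Thus $\mathbb E_he^{\lambda T}\le e^{\nu\lambda^2/2}$ for $0\le\lambda<\tau$, and so $\mathbb P_h(T\ge t)\le e^{-t^2/(2\nu)}$ for $0\le t<\tau\nu$. For larger $t$ the probability is zero, since $\tau\nu\ge4e^Ln>n(1+L)$. This proves the first claim, and integrating over $h$ proves the second. ∎

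### 5.2 Proofs for Section 3.2

*Proof of Theorem 2.* Choose $C$ with $\psi(x)\le Cx^2$ for $|x|\le2L$. By Lemma 1(i) and (ii), Lemma 2(ii) applies under $\mathbb P_\theta$ to
$$
F(J,i)=-\chi_\theta(J,i)-C(\hat\theta_i^{J\setminus i}-\theta_i)^2.
$$
By (7), $\bar F=\Delta-C\mathcal E-\bar S$. Hence
$$
\mathbb E_\theta(\Delta-C\mathcal E-\bar S)_+^2\le C'n/\rho. \tag{8}
$$
This step holds for any weights $w^J(y_J)\in[0,1]^J$ with $\sigma(u^J)<\infty$, not just those given by (3). Also $\mathbb E(T-\bar S)^2\le4e^{2L}n^2/M\le4e^{2L}n$. Markov's inequality now gives (4).

The box $[0,1]^J$ is compact and $\mathcal H$ is convex, so the minimax theorem gives
$$
\max_{w\in[0,1]^J}\{g^Tu-\sigma(u)\}=\inf_{h\in\mathcal H}\max_{w\in[0,1]^J}\sum_{i\in J}w_iY_i(g_i-h_i)=D_J(g). \tag{9}
$$
Let $u^*$ attain the maximum. By optimality of $u^J$ in (3),
$$
g^Tu^J-\sigma(u^J)\ge D_J(g)+(g-\hat g^J)^T(u^J-u^*).
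$$
Since $\|u^J-u^*\|_\infty\le1$, this proves (5). ∎

*Proof of Corollary 1.* We have $\beta_0^TX^Tu\ge-\sigma(u)$ for all $u$. Hence, by (9),
$$
\theta^Tu^J-\sigma(u^J)\ge2D_J(g/2)=\inf_{\|\beta\|_1\le2B}\sum_{i\in J}\{Y_i(g_i-x_i^T\beta)\}_+.
$$
For each $\beta$, the mean of this sum over $(J,Y)$ is at least $(1-\rho)\mu(-L)d_n$. Each summand is $1$-Lipschitz in $g_i-x_i^T\beta$ and vanishes at zero. By symmetrization and contraction, the expected uniform deviation of the sum from its mean is at most $C\{\|g\|_2+B\sqrt{n\log(2p)}\}=o(d_n)$. So $\Delta\ge\{(1-\rho)\mu(-L)-o_P(1)\}d_n$, and (4) completes the proof. ∎

### 5.3 Proofs for Section 3.3

The function $\Psi$ is convex and differentiable. It is also coercive, by linear independence and because both labels have positive probability given $z$. All minima below are therefore attained.

*Proof of Proposition 1.* Let $r(s)=\mathbb E(G-s)_+$. Then $\partial_t\Psi(a,0)=2\mathbb E\{Yg(z)r(Yz^Ta)\}$. In the symmetric case, averaging over $z$ and $-z$ shows that this equals
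$$
\mathbb E\Big[g(z)\big\{\mu(z^Tb+\epsilon g(z))-\mu(z^Tb-\epsilon g(z))\big\}\big\{r(z^Ta)+r(-z^Ta)\big\}\Big]\ge0.
$$
Convexity gives $\Psi(a,t)\ge\Psi(a,0)$ for $t\ge0$, which is the first claim.

In general, let $a_0$ minimize $\Psi(\cdot,0)$ and choose $\varsigma\in\{-1,1\}$ with $\varsigma\,\partial_t\Psi(a_0,0)\ge0$. By convexity,
$$
\min_{a,\ t\ge0}\Psi(a,\varsigma t)=\kappa_{\rm MLE}. \tag{10}
$$
If $\epsilon=0$, the law of $(z,Y)$ does not involve $g$, so the left-hand side is $\kappa_{\varsigma g}$. ∎

*Proof of Theorem 3(a).* Let $\mathcal C=\{w\in[0,\infty)^n:\sum_iw_iY_iz_i=0\}$, and let $G_1,\dots,G_n$ be independent standard normal variables. For $w\in\mathcal C$ with $\|w\|_2\le1$,
$$
\sum_iw_iG_i=\sum_iw_i(G_i-Y_iz_i^Ta_0)\le\Big\{\sum_i(G_i-Y_iz_i^Ta_0)_+^2\Big\}^{1/2}.
$$
In the notation of Lemma 3 in the Appendix, $\operatorname{sdim}(\mathcal C)\le n\{\kappa_{\rm MLE}+o_P(1)\}$.

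The vectors $Y_i\gamma_i$ are standard Gaussian and independent of $\mathcal C$. So $\{w:\sum_iw_iY_i\gamma_i=0\}$ is a uniformly random subspace of codimension $\min(p-k,n)$. By Lemma 3, with probability tending to one, no non-zero $w\ge0$ satisfies $\sum_iw_iY_ix_i=0$. Gordan's theorem of the alternative then provides $\beta$ with $Y_ix_i^T\beta>0$ for all $i$.

If $\beta$ separates a response vector $y$ in this way, then $\mathbb P_{tX\beta}(Y=y)\to1$ as $t\to\infty$. Thus (1) forces $\phi(X,y)\le\alpha$, and the power is at most $\alpha+o(1)$. ∎

**Reduction to bounded $z$ and $g$.** For the existence statements in (b) and (c), discard the rows with $\|z_i\|_2+|g(z_i)|>K$. This rule uses only $X$, so it preserves conditional level.

Let $\pi_K$ be the probability of keeping a row, and let $\Psi_K$ be $\Psi$ with the expectation restricted to kept rows. For large $K$, the kept rows satisfy Condition 1 with aspect ratio $\kappa/\pi_K$ and with $\Psi$ replaced by $\Psi_K/\pi_K$. The functions $\Psi_K$ are continuous, coercive for large $K$, and increase to $\Psi$. Their minima over a closed set therefore converge to that of $\Psi$. The assumed strict inequality on $\kappa$ thus survives for large $K$, and from now on we take $z$ and $g$ to be bounded.

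*Proof of Theorem 3(c).* Take $c_0$ and $\rho_0$ from Lemma 4 with $\varsigma=1$. By that lemma and (9), $D_J(g)\ge c_0n$ with probability tending to one over $(X,Y,J)$. Since $D_J(g)\ge0$, it follows that $\mathbb E_JD_J(g)\ge\{c_0-o_P(1)\}n$.

By (6), $\Delta\ge\{c_0/2-o_P(1)\}n\epsilon_n$. Then (4) gives $T/\sqrt n\to\infty$ in probability. The existence statement follows by taking $\hat\theta^J=\theta$ and $\hat g^J=g$, with $L$ large enough. ∎

*Proof of Theorem 3(b).* We combine three statistics. They exclude null vectors at large, intermediate and small distances from a pilot vector.

**The test.** Let $\tilde\theta\in V$ be a pilot that is independent of $Y$ given $X$ and satisfies $\|\tilde\theta\|_\infty\le L$. Suppose that $\|\tilde\theta-\theta\|_2^2\le r_n\ll n\epsilon_n$ with probability tending to one. For $L$ large enough, $\tilde\theta_i=z_i^Tb$ qualifies, with $r_n=Cn\epsilon_n^2$. We also take $L\ge\|\theta\|_\infty$, and condition on $X$ and $\tilde\theta$.

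Choose $\varsigma$ as in (10), and take $c_0$ and $\rho=\rho_0$ from Lemma 4. Let $\Pi$ be the orthogonal projection onto $V$. Let $\xi\in(0,1/4]$ be a constant specified below, and take the corresponding $\delta$ from Lemma 5. Call the design *good* if:

- $\|\Pi_{II}-\kappa\,\mathrm{Id}\|_{\rm op}\le\xi$ for all $I$ with $|I|\le\delta n$; and
- some $u^*\perp V$ satisfies $\|u^*\|_\infty\le1$ and $g^Tu^*\ge c_0n$.

By Lemmas 4 and 5, the design is good with probability tending to one. Both properties concern $X$ alone, and we choose $u^*$ as a function of $X$.

For a good design, $d\in V$ and $|I|\le\delta n$, we have $\|d_I\|_2^2=d^T\Pi d_I\le\|d\|_2\|\Pi d_I\|_2$, where $d_I$ is $d$ set to zero outside $I$. Hence
$$
\|d_I\|_2^2\le(\kappa+\xi)\|d\|_2^2. \tag{11}
$$

Let $w^J$ be a vector in $[c_0,1]^J$ with $\sum_{i\in J}w_i^JY_ix_i=0$ if one exists, and let $w^J=0$ otherwise. Let $T_1$ be $\bar S$ computed with these weights and with $\hat\theta^J=\tilde\theta$. Put
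$$
R_i:=\frac{\mathbb 1\{Y_i=1\}-\mu(\tilde\theta_i)}{\mu'(\tilde\theta_i)},\qquad
T_2:=\sum_{i\ne j}\Pi_{ij}R_iR_j,\qquad T_3:=\sum_iu_i^*R_i.
$$
Choose $t_n$ with $\sqrt n+r_n\ll t_n\ll n\epsilon_n$. Reject if the design is good and all three of the following events occur:
$$
E_1=\big\{\mathbb P_J(w^J\ne0)\ge3/4,\ \ T_1\ge-n\sqrt{\epsilon_n}\big\},\quad
E_2=\{T_2\le t_n\},\quad E_3=\{T_3\ge c_0n\epsilon_n/2\}.
$$

Under log-odds $\tilde\theta+d$, for any $d\in\mathbb R^n$, the $R_i$ are independent and bounded. Their means $m_i$ satisfy
$$
m_id_i\ge0,\qquad|m_i|\le C|d_i|,\qquad|m_i-d_i|\le Cd_i^2, \tag{12}
$$
with $C$ depending only on $L$. The off-diagonal part of $\Pi$ has operator norm at most $1$ and squared Frobenius norm at most $n$. So $T_2$ and $T_3$ have variances at most $Cn$, uniformly in $d$.

**Power.** Lemma 4 gives $\mathbb P_J(w^J\ne0)\to1$ in probability. We have $|\Delta|\le Cn\epsilon_n$ and $\mathcal E\le r_n$, so (8) yields $T_1\ge-Cn\epsilon_n-O_P(\sqrt n)$. By (12) with $d=\theta-\tilde\theta$, we have $\mathbb ET_2\le Cr_n$ and $\mathbb ET_3\ge c_0n\epsilon_n-Cr_n$. By Chebyshev's inequality, all three events have probability tending to one.

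**Size.** Fix a good design and $h\in V$, and put $d=h-\tilde\theta\in V$.

*Large distances.* Suppose that $\|d\|_2^2>\delta\xi^2n$, and let $I$ index the $\lfloor\delta n\rfloor$ largest values of $|d_i|$. By (11), and since $\kappa+\xi\le3/4$, the other coordinates carry at least a quarter of $\|d\|_2^2$. Hence $d_i^2\ge\delta\xi^2/4$ for all $i\in I$.

With $s_i:=\min\{1,\psi(d_i),\psi(-d_i)\}$, it follows that $\sum_is_i\ge c_1n$ for a constant $c_1>0$. By Lemma 1(i) and (ii), Lemma 2(ii) applies under $\mathbb P_h$ to $F(J,i)=\chi_h(J,i)+s_iw_i^J$. By (7),
$$
\bar F=T_1+\sum_is_i\,\mathbb E_Jw_i^J.
$$
On $E_1$ we have $\mathbb E_Jw_i^J\ge c_0(3/4-\rho)\ge c_0/4$ for every $i$, so $\bar F\ge n(c_0c_1/4-\sqrt{\epsilon_n})$. Therefore $\mathbb P_h(E_1)=O(1/n)$.

*Intermediate distances.* Suppose that $\|d\|_2^2\le\delta\xi^2n$. Then $I=\{i:|d_i|>\xi\}$ has at most $\delta n$ elements. Write $m=d+e+e'$, with $e$ supported on $I$ and $e'$ on its complement. By (12) and (11),
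$$
\|e\|_2\le C\|d\|_2,\qquad\|e'\|_2\le C\xi\|d\|_2,\qquad d^Te\ge-\|d_I\|_2^2\ge-(\kappa+\xi)\|d\|_2^2.
$$
Using $\Pi_{ii}\le\kappa+\xi$ and $\Pi d=d$, we obtain
$$
\begin{aligned}
\mathbb E_hT_2&\ge m^T(\Pi-\kappa\,\mathrm{Id})m-\xi\|m\|_2^2\\
&\ge(1-\kappa)\big(\|d\|_2^2+2d^Te\big)+e^T(\Pi-\kappa\,\mathrm{Id})e-C\xi\|d\|_2^2\\
&\ge\{(1-\kappa)(1-2\kappa)-C\xi\}\|d\|_2^2,
\end{aligned}
$$
where $C$ depends only on $L$. Since $\kappa<\kappa_{\rm MLE}\le1/2$, we can fix $\xi$ so that the last factor in braces is a constant $c_2>0$. If $\|d\|_2^2\ge2t_n/c_2$, then $\mathbb P_h(E_2)\le Cn/t_n^2\to0$.

*Small distances.* If $\|d\|_2^2<2t_n/c_2$, then $u^*\perp d$ and (12) give $\mathbb E_hT_3\le C\|d\|_2^2=o(n\epsilon_n)$. Hence $\mathbb P_h(E_3)\le C/(n\epsilon_n^2)\to0$.

These bounds are uniform over good designs and $h\in V$, and the test never rejects for other designs. It therefore satisfies (1) for all large $n$. For the remaining $n$, use the test that never rejects. ∎

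## A Appendix: auxiliary lemmas

**Lemma 3** (Amelunxen et al., 2014, Theorem I). *For a closed convex cone $\mathcal C\subseteq\mathbb R^N$ and $\mathbf G\sim\mathcal N(0,I_N)$, let*
$$
\operatorname{sdim}(\mathcal C):=\mathbb E\Big(\sup_{w\in\mathcal C,\ \|w\|_2\le1}w^T\mathbf G\Big)^2.
$$
*Let $\mathcal L$ be a uniformly random subspace of codimension $m$, let $\eta\in(0,1)$, and put $a=\sqrt{8N\log(4/\eta)}$. Then $\mathbb P(\mathcal C\cap\mathcal L\ne\{0\})$ is at least $1-\eta$ if $\operatorname{sdim}(\mathcal C)\ge m+a$, and at most $\eta$ if $\operatorname{sdim}(\mathcal C)\le m-a$.*

**Lemma 4.** *Assume Condition 1 with $z$ and $g$ bounded. Let $\varsigma\in\{-1,1\}$ and suppose that $\kappa<\kappa^*:=\min_{a,\,t\ge0}\Psi(a,\varsigma t)$. Then there are $c_0>0$ and $\rho_0\in(0,1/2]$ such that, for each fixed $\rho\le\rho_0$, with probability tending to one over $(X,Y,J)$, some $w\in[c_0,1]^J$ satisfies*
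$$
\sum_{i\in J}w_iY_ix_i=0,\qquad\varsigma\sum_{i\in J}w_iY_ig(z_i)\ge c_0n.
$$

*Proof.* Write $f=\varsigma g(z)$. We first construct a population weight, and then transfer it to the sample.

**Population weight.** Let $(a^*,t^*)$ attain $\kappa^*$, and put $W_0=\{G-Y(z^Ta^*-t^*f)\}_+$. The optimality conditions are
$$
\mathbb E(W_0Yz)=0,\qquad\mathbb E(W_0Yf)\ge0,\qquad t^*\mathbb E(W_0Yf)=0.
$$
They imply $\mathbb E(W_0G)=\mathbb EW_0^2=\kappa^*$.

Let $f^\perp\ne0$ be the residual from the $L^2$ projection of $f$ onto the coordinates of $z$. For small $\eta>0$, the variable
$$
W_1:=Y\{Y-\mathbb E(Y\mid z)+\eta f^\perp\}
$$
is bounded and exceeds a positive constant. It satisfies $\mathbb E(W_1Yz)=0$ and $\mathbb E(W_1Yf)>0$. Now set
$$
W:=\min(W_0,K)+\zeta W_1-Yz^Ta_K,\qquad a_K:=(\mathbb Ezz^T)^{-1}\mathbb E\{\min(W_0,K)Yz\}.
$$
Then $\mathbb E(WYz)=0$, and $a_K\to0$ as $K\to\infty$. Choose $\zeta>0$ small, then $K$ large, and rescale $W$. For some $c_0>0$ and $\rho_0\in(0,1/2]$ this gives
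$$
2c_0\le W\le\tfrac12,\qquad\mathbb E(WYf)\ge4c_0,\qquad\mathbb E(WG)>0,\qquad(1-\rho_0)\frac{\{\mathbb E(WG)\}^2}{\mathbb EW^2}>\kappa.
$$

**Sample weights.** Let $\mathcal C\subseteq\mathbb R^J$ be the closed convex cone generated by
$$
\mathcal K=\Big\{w\in[c_0,1]^J:\ \sum_{i\in J}w_iY_iz_i=0,\ \ \varsigma\sum_{i\in J}w_iY_ig(z_i)\ge c_0n\Big\}.
$$
Take independent standard normal variables $G_i$, put $W_i=W(z_i,Y_i,G_i)$, and define
$$
w_i:=W_i-Y_iz_i^T\hat a,\qquad\hat a:=\Big(\sum_{i\in J}z_iz_i^T\Big)^{-1}\sum_{i\in J}W_iY_iz_i.
$$
The law of $(z_i,Y_i)$ converges in total variation to that of $(z,Y)$. By the law of large numbers, $\hat a\to0$ in probability, $w\in\mathcal K$ with probability tending to one, and
$$
\frac{\sum_{i\in J}w_iG_i}{\sqrt n\,\|w\|_2}\ \longrightarrow\ \sqrt{1-\rho}\ \frac{\mathbb E(WG)}{(\mathbb EW^2)^{1/2}}>\sqrt\kappa
$$
in probability. Hence $\operatorname{sdim}(\mathcal C)\ge\kappa'n$ with probability tending to one, for some $\kappa'>\kappa$.

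The constraint $\sum_{i\in J}w_iY_i\gamma_i=0$ defines a uniformly random subspace of codimension $p-k$, independent of $\mathcal C$ given $J$. By Lemma 3, it contains a non-zero point of $\mathcal C$ with probability tending to one. A positive multiple of that point lies in $\mathcal K$ and has the required properties. ∎

**Lemma 5.** *Assume Condition 1 with $z$ bounded and $\kappa<1$, and let $\Pi$ be the orthogonal projection onto $V$. For each $\xi>0$ there is $\delta>0$ such that, with probability tending to one,*
$$
\|\Pi_{II}-\kappa\,\mathrm{Id}\|_{\rm op}\le\xi\qquad\text{for all }I\text{ with }|I|\le\delta n.
$$

*Proof.* Write $\Pi=\Pi_0+\Pi_1$, where $\Pi_0$ projects onto the $k$ columns formed by the $z_i$. With probability tending to one, all diagonal entries of $\Pi_0$ are at most $C/n$. Then $e^T\Pi_0e\le C\delta$ for every unit vector $e$ with at most $\delta n$ non-zero entries.

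Given the $z_i$, the range of $\Pi_1$ is a uniformly random $(p-k)$-dimensional subspace of the kernel of $\Pi_0$. For a fixed unit vector $e$, therefore, $e^T\Pi_1e=(1-e^T\Pi_0e)Q$ with $Q\sim\mathrm{Beta}\{(p-k)/2,(n-p)/2\}$. Chi-squared tail bounds give $\mathbb P(|Q-\kappa|>\xi/4)\le e^{-cn}$ for large $n$, where $c>0$ does not depend on $\delta$.

Take a $1/4$-net of the unit sphere of $\mathbb R^I$ for each $I$ of size $\lfloor\delta n\rfloor$. These nets can be chosen with at most $\exp\{\delta n\log(27/\delta)\}$ points in total. Choose $\delta$ with $\delta\log(27/\delta)<c$ and $C\delta\le\xi/4$. By a union bound, $|e^T\Pi e-\kappa|\le\xi/2$ at all net points with probability tending to one. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net, which proves the claim. ∎
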